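\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\agents}{\mathcal{N}}
\newcommand{\goods}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ceil}[1]{\lceil#1\rceil}
\newcommand{\floor}[1]{\lfloor#1\rfloor}
\newcommand{\EF}{\mathsf{EF}}
\newcommand{\WEF}{\mathsf{WEF}}
\newcommand{\WPROP}{\mathsf{WPROP}}
\newcommand{\WSDEF}{\mathsf{WSD}\text{-}\mathsf{EF}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Best of Both Worlds with Entitlements: A Proof by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider indivisible goods and agents with nonnegative additive valuations and arbitrary positive entitlements. Hoefer, Schmalhofer and Varricchio showed how to compute, in strongly polynomial time, a lottery that is ex-ante \emph{weighted stochastic-dominance envy-free} ($\WSDEF$), and ex-post both \emph{weighted proportional up to one good} ($\WPROP1$) and \emph{weighted envy-free up to one transfer} ($\WEF(1,1)$).

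We give a short, self-contained proof of this theorem. The lottery is the known one, obtained by eating and rounding. The simplification is in the analysis: all three guarantees follow from one count, taken at the moment when an agent's favorite goods run out. The proof needs no picking sequences, no bihierarchies and no utility guarantee for rounding. Its only outside tool is bipartite matching.
\end{abstract}

\section{Introduction}

When goods are indivisible, exact fairness may be attainable only in expectation, while a realized allocation can only be approximately fair. A \emph{Best of Both Worlds} (BoBW) result provides one lottery with guarantees of both kinds. For additive valuations, Freeman et al.~\cite{FSV} and Aziz~\cite{Aziz} obtained lotteries that are ex-ante envy-free ($\EF$) and ex-post envy-free up to one good ($\EF1$).

Hoefer, Schmalhofer and Varricchio~\cite{HSV} treated additive agents with different \emph{entitlements}. Their main theorem gives, in strongly polynomial time, a lottery that is ex-ante $\WSDEF$ and ex-post $\WPROP1+\WEF(1,1)$. The agents eat the goods at speeds equal to their entitlements, and the resulting fractional allocation is rounded.

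Most of their proof concerns the ex-post guarantees. The obstacle is that rounding controls the bundle of agent $j$ along $j$'s own ranking, whereas the envy of agent $i$ depends on $i$'s ranking. They overcome it by showing that each rounded allocation is the outcome of a suitable picking sequence, and then analyzing the envy that picking sequences create.

\subsection{Our Contribution}

We prove the same theorem, at full strength, without this detour. Let $S$ be the set of goods whose value to agent $i$ reaches some threshold, and let $\tau$ be the time at which $S$ is used up. Before $\tau$, agent $i$ eats only from $S$. After $\tau$, nobody does. So if each agent's meal is rounded one unit at a time, then $i$ receives at least $\floor{w_i\tau}$ goods of $S$ and any agent $j$ receives at most $\ceil{w_j\tau}$, whatever $j$'s ranking is. Here $w_i$ and $w_j$ are the entitlements. Summing over thresholds gives both ex-post guarantees.

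This count (Lemma~\ref{lem:count}) makes the following parts of the proof in~\cite{HSV} unnecessary:
\begin{itemize}
\item the stopping times and the inductive reconstruction of a picking sequence (Lemmas 2--4 and the proof of Theorem 3 there);
\item the characterization of $\WEF(x,y)$ picking sequences (Proposition 1 there), which takes a second, longer induction adapted from~\cite{CSS};
\item the bihierarchy theorem of Budish et al.~\cite{BCKM} and its utility guarantee, which are the source of $\WPROP1$ (Theorem 1 and Corollary 1 there).
\end{itemize}
The same lemma also gives a short proof of the result of~\cite{HSV} for equal entitlements and multi-demand valuations.

\subsection{Related Work}

Besides~\cite{HSV}, the closest work is that of Aziz, Ganguly and Micha~\cite{AGM}, who also obtain ex-ante $\WSDEF$ with ex-post $\WEF(1,1)$. The algorithm below is essentially their weighted version of the lottery of Aziz~\cite{Aziz}, and we claim no novelty for it. Their ex-post analysis also goes through picking sequences.

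Wu, Zhang and Zhou~\cite{WZZ} simplify the analysis of weighted picking sequences by comparing integrals, and they treat chores. Their method shortens the second item above but leaves the other two. Vishwa Prakash and Nimbhorkar~\cite{PN} use matchings to obtain ex-ante $\WSDEF$ with ex-post $\WPROP1$, without an ex-post envy guarantee. Lin et al.~\cite{LLTZ} show that ex-ante weighted envy-freeness and ex-post $\WEF(1,1)$ are compatible for mixtures of goods and chores, building on the lottery of~\cite{WZZ}.

Several of our ingredients are classical. The eating procedure is due to Bogomolnaia and Moulin~\cite{BM}. So is the use of the time $\tau$ for the \emph{ex-ante} guarantee, whose weighted form is Proposition 2 of~\cite{HSV}. Rounding by cutting a fractional assignment into unit pieces goes back at least to Shmoys and Tardos~\cite{ST}. Summing over thresholds is the standard link between stochastic dominance and additive utilities, and it also underlies the utility guarantee of~\cite{BCKM}. What we add is the observation that the same $\tau$ yields both \emph{ex-post} guarantees directly.

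\section{Preliminaries}

There are a set $\agents$ of $n$ agents and a set $\goods$ of $m\ge1$ goods. Agent $i$ has an entitlement $w_i>0$, where $\sum_i w_i=1$, and a value $v_i(g)\ge0$ for each good $g$. Except in Section~\ref{sec:general}, valuations are additive: $v_i(B)=\sum_{g\in B}v_i(g)$. An \emph{allocation} $(A_1,\dots,A_n)$ partitions $\goods$ into possibly empty bundles. A \emph{lottery} is a probability distribution over allocations.

\paragraph{Top Sets.}
Let $a_1>\dots>a_r$ be the distinct values that agent $i$ has for single goods, and put $a_{r+1}=0$. Her \emph{top sets} are $S_h=\{g: v_i(g)\ge a_h\}$ for $h=1,\dots,r$. For every bundle $B$,
\begin{equation}\label{eq:layers}
v_i(B)=\sum_{h=1}^r (a_h-a_{h+1})\,|B\cap S_h| ,
\end{equation}
because the contribution of each good telescopes to its value. Thus $v_i$ is a nonnegative combination of the counting functions $B\mapsto|B\cap S_h|$.

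\subsection{Weighted Fairness Notions}

\begin{definition}[$\WEF(1,1)$]
An allocation is $\WEF(1,1)$ if, for all agents $i,j$ with $A_j\neq\emptyset$, some $g\in A_j$ satisfies
\begin{equation}\label{eq:wef}
\frac{v_i(A_i)+v_i(g)}{w_i}\ \ge\ \frac{v_i(A_j)-v_i(g)}{w_j}.
\end{equation}
\end{definition}

\begin{definition}[$\WPROP1$]
An allocation is $\WPROP1$ if, for every agent $i$ with $A_i\ne\goods$, some $g\in\goods\setminus A_i$ satisfies
\begin{equation}\label{eq:wprop}
v_i(A_i)+v_i(g)\ \ge\ w_i\,v_i(\goods).
\end{equation}
\end{definition}

In the excluded cases there is no good to choose, and the inequalities hold without one. A lottery has a property \emph{ex-post} if every allocation in its support has it.

\begin{definition}[$\WSDEF$]
A lottery is ex-ante $\WSDEF$ if, for all agents $i,j$ and every top set $S$ of $i$,
\[
\frac{\E|A_i\cap S|}{w_i}\ \ge\ \frac{\E|A_j\cap S|}{w_j}.
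\]
\end{definition}

By \eqref{eq:layers}, such a lottery is also ex-ante \emph{weighted envy-free}: $\E[v_i(A_i)]/w_i\ge \E[v_i(A_j)]/w_j$.

\subsection{Random Allocations}

We round with the Birkhoff--von Neumann theorem~\cite{Birkhoff}, and recall its textbook proof for the sake of the running time.

\begin{theorem}[Birkhoff--von Neumann]\label{thm:bvn}
Let $P$ be a nonnegative $M\times M$ matrix whose rows and columns all sum to $1$. There is a distribution over at most $M^2$ perfect matchings between rows and columns under which row $p$ is matched to column $g$ with probability $P_{pg}$.
\end{theorem}

\begin{proof}
If all rows and columns have the same positive sum, then the positive entries of any $k$ rows meet at least $k$ columns. By Hall's theorem, the positive entries contain a perfect matching. Give it probability equal to its smallest entry, subtract this number from each of its entries, and repeat until the matrix vanishes. Each round keeps the row and column sums equal and creates a new zero.
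\end{proof}

\section{Additive Valuations with Entitlements}

This section proves the main theorem of Hoefer et al.~\cite[Theorem 2]{HSV}.

\begin{theorem}\label{thm:main}
Given nonnegative additive valuations and positive entitlements, a lottery that is ex-ante $\WSDEF$, ex-post $\WEF(1,1)$ and ex-post $\WPROP1$ can be computed in strongly polynomial time.
\end{theorem}

The lottery is built in three steps.

\begin{enumerate}
\item \textbf{Eat.} Regard each good as divisible, with mass $1$. From time $0$ on, each agent $i$ eats her most valuable remaining good at speed $w_i$, breaking ties by a fixed order of $\goods$. The total mass eaten by time $t$ is $t$, so the process ends at time $m$.

\item \textbf{Cut.} For $k=1,\dots,\ceil{w_im}$, the $k$-th \emph{portion} of agent $i$ is what she eats between times $(k-1)/w_i$ and $k/w_i$. Each portion has mass $1$, except possibly an agent's last one. If there are $M$ portions in all, their total missing mass is the integer $M-m<n$. If it is positive, add $M-m$ dummy goods of mass $1$, and fill each incomplete portion up to mass $1$ with equal amounts of them.

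\item \textbf{Match.} Let $P_{pg}$ be the amount of good $g$, real or dummy, in portion $p$. All rows and columns of $P$ sum to $1$. Draw a matching by Theorem~\ref{thm:bvn}, and give each real good to the owner of the portion matched to it.
\end{enumerate}

By construction, the probability that an agent receives a good equals the amount of it that she ate. Moreover, a portion is only ever matched to a good of which it contains a positive amount.

\begin{example}
Take the running instance of~\cite{HSV}, with entitlements $\frac12,\frac13,\frac16$. Agent 1 ranks the goods $g_1,g_2,g_3,g_4$, and agents 2 and 3 rank them $g_2,g_3,g_1,g_4$. Goods $g_1$ and $g_2$ run out at time 2, good $g_3$ at time 3, and $g_4$ at time 4. With one dummy good $d$, the portions are
\[
\begin{array}{lll}
\text{agent 1:} & g_1, & \frac12g_3+\frac12g_4;\\[3pt]
\text{agent 2:} & \frac23g_2+\frac13g_3, & \frac13g_4+\frac23d;\\[3pt]
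\text{agent 3:} & \frac13g_2+\frac16g_3+\frac16g_4+\frac13d. &
\end{array}
\]
The top set $\{g_2,g_3\}$ of agent 2 runs out at time 3. By then she has completed one portion, so she always receives one of these two goods.
\end{example}

\begin{lemma}\label{lem:count}
Let $S$ be a top set of agent $i$, and let $\tau$ be the time at which the last good of $S$ is used up. Then $\tau\ge|S|$, and for every agent $j$,
\begin{align}
\E|A_i\cap S| &= w_i\tau, & \E|A_j\cap S|&\le w_j\tau, \label{eq:ante}\\
|A_i\cap S| &\ge \floor{w_i\tau}, & |A_j\cap S|&\le\ceil{w_j\tau}, \label{eq:post}
\end{align}
where \eqref{eq:post} holds for every allocation in the support.
\end{lemma}

\begin{proof}
The mass eaten by time $\tau$ is $\tau$ and includes all of $S$, so $\tau\ge|S|$.

Before time $\tau$, agent $i$ eats only from $S$. Hence she eats mass $w_i\tau$ of $S$, and her first $\floor{w_i\tau}$ portions consist entirely of goods of $S$. These portions are matched to distinct goods of $S$.

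After time $\tau$, nobody eats from $S$. Hence agent $j$ eats mass at most $w_j\tau$ of $S$, and all of it lies in her first $\ceil{w_j\tau}$ portions. None of her other portions can be matched to a good of $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Ex-ante $\WSDEF$ is immediate from \eqref{eq:ante}.

Now fix an allocation in the support and an agent $i$. Once $g$ is chosen, \eqref{eq:wef} and \eqref{eq:wprop} are linear in $v_i$. By \eqref{eq:layers}, it then suffices to check them with $v_i$ replaced by $B\mapsto|B\cap S|$, for each top set $S$ of $i$. Below, $\tau$ is the time that Lemma~\ref{lem:count} associates with $S$.

\smallskip\noindent\textit{Ex-post $\WEF(1,1)$.}
Let $g$ be a good of $A_j$ that $i$ values most. If $g\notin S$, then $A_j\cap S=\emptyset$ and the right side of \eqref{eq:wef} is zero. If $g\in S$, then \eqref{eq:post} gives
\[
\frac{|A_i\cap S|+1}{w_i}\ \ge\ \tau\ \ge\ \frac{|A_j\cap S|-1}{w_j}.
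\]

\smallskip\noindent\textit{Ex-post $\WPROP1$.}
Let $g$ be a good of $\goods\setminus A_i$ that $i$ values most. If $g\notin S$, then $S\subseteq A_i$, so $|A_i\cap S|\ge w_i|S|$. If $g\in S$, then Lemma~\ref{lem:count} gives
\[
|A_i\cap S|+1\ \ge\ w_i\tau\ \ge\ w_i|S|.
\]

\smallskip\noindent\textit{Running time.}
Eating has at most $m$ phases, each ending when some good runs out. The length of a phase is the least ratio of remaining mass to total eating speed among the goods being eaten. If $i$ eats $g$ from time $s$ to time $t$, the amount of $g$ in her $k$-th portion is the length of $[w_is,w_it]\cap[k-1,k]$. The last step computes at most $M^2<(m+n)^2$ bipartite matchings. So the whole lottery is listed with a number of arithmetic operations and comparisons polynomial in $n$ and $m$.

For rational input, the numbers also have polynomial length. Values are only compared. Let $D$ be the least common denominator of the entitlements. Suppose a phase ends by using up a good that had remaining mass $z$ and is eaten at total speed $c/D$, where $c\le D$ is a positive integer. Then agent $i$ eats $z\cdot Dw_i/c$ in this phase. Each phase thus multiplies a common denominator of all masses and times by at most $D$. Including the dummy goods, the entries of $P$ have a common denominator of at most $nD^m$, and the last step only compares and subtracts them.
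\end{proof}

\section{Extension to Multi-Demand Valuations}\label{sec:general}

Agent $i$ is \emph{multi-demand} if, for some integer $k\ge1$ that may depend on $i$, her value for a bundle is the sum of its $k$ best goods (or of all its goods, if there are fewer). Additive valuations are the case $k\ge m$. The lottery and Lemma~\ref{lem:count} depend only on the values of single goods, so they apply unchanged. This recovers a further result of~\cite{HSV}.

\begin{corollary}
If entitlements are equal and valuations are multi-demand, the lottery is ex-ante $\EF$ and ex-post $\EF1$. That is, for all agents $i,j$ we have $\E[v_i(A_i)]\ge\E[v_i(A_j)]$, and in every allocation of the support with $A_j\ne\emptyset$, some $g\in A_j$ satisfies $v_i(A_i)\ge v_i(A_j\setminus\{g\})$.
\end{corollary}

\begin{proof}
Identity \eqref{eq:layers} holds with $\min\{k,|B\cap S_h|\}$ in place of $|B\cap S_h|$, so we may again treat one top set $S$ of $i$ at a time. Put $q=\tau/n$. By Lemma~\ref{lem:count} with $j=i$, the count $|A_i\cap S|$ has mean $q$ and lies in $[\floor q,\ceil q]$, where $x\mapsto\min\{k,x\}$ is affine. Therefore
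\[
\E\min\{k,|A_i\cap S|\}=\min\{k,q\}\ge\E\min\{k,|A_j\cap S|\},
\]
which gives ex-ante $\EF$. If $g$ is a good of $A_j$ that $i$ values most, then either $g\in S$ or $A_j\cap S=\emptyset$. In both cases \eqref{eq:post} gives $|(A_j\setminus\{g\})\cap S|\le\floor q\le|A_i\cap S|$, and ex-post $\EF1$ follows.
\end{proof}

\section{Conclusions and Future Work}

For additive valuations over goods, the three guarantees of Theorem~\ref{thm:main} have one cause: an agent eats only from a top set for as long as any of it is left. Rounding changes each of the resulting counting bounds by less than one good, which accounts for the two ones in $\WEF(1,1)$. Hoefer et al.~\cite{HSV} show that, for general entitlements, neither can be lowered while keeping ex-ante weighted envy-freeness.

We have not addressed their separate theorem on group fairness, which uses a different fractional allocation. It would also be interesting to know whether a similar count can simplify the result of Lin et al.~\cite{LLTZ} for mixtures of goods and chores.

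\end{document}
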